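# Sublinear Spectral-Norm Rank Bounds for SGD with Weight Decay under Dense Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Siegel, Gupte and Poggio showed that a weight matrix trained by SGD with batch size $B$, learning rate $\mu$ and weight decay $\lambda$ is, once its norm has settled, close to a matrix of rank $O(n)$. For a fully-connected layer, $n=B/(2\mu\lambda)$. We lower the exponents in this bound by using the randomness of the batches. We consider sufficiently long runs with random batches containing at most half of the data, and we measure the root-mean-square spectral error relative to the norm of the layer.

For a fully-connected layer with dense nonnegative inputs, at any depth, rank $O(\sqrt B/(\mu\lambda))$ suffices for any fixed accuracy. If the full-batch gradient is also of the order of the weight decay term, rank $O(\sqrt n)$ suffices. For two-layer leaky ReLU networks with fixed output weights, rank $O(n^{2/3})$ suffices for every dataset and every differentiable loss. The same holds for ReLU if the active units carry a constant share of the output weights. Explicit ReLU networks show that the exponents $1/2$ and $2/3$ are optimal, and that in the Frobenius norm the order $n$ cannot be improved.

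## 1. Introduction

Stochastic gradient descent (SGD) with weight decay tends to produce weight matrices with few large singular values, and the strength of this effect depends on the hyperparameters. For example, Martin & Mahoney (2018) observed that smaller batches lead to larger spectral outliers and a lower stable rank.

Much of the theory concerns solutions of the training problem. Timor et al. (2023) treat minimum-norm interpolants. Zangrando et al. (2024) and Kuzborskij & Abbasi-Yadkori (2025) treat stationary points of the regularized risk. Chen et al. (2024) approximate the hidden layer of a two-layer network by a matrix of rank at most two, provided that the regularized gradient of every batch is small. Other works follow the dynamics for nearly orthogonal data (Frei et al., 2023) or for linear networks (Wang & Jacot, 2023).

The closest result, and the most general one we know for the iterates of SGD, is due to Galanti et al. (2022; 2025). For a layer that applies a matrix $W$ to $N$ patches, they prove in any matrix norm that

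$$
\min_{\operatorname{rank}Z\le NBk}\|W_t-Z\|\le(1-2\mu\lambda)^k\|W_{t-k}\|. \tag{1}
$$

When the norm has settled, relative error $\epsilon$ is therefore reached at rank about $n\log(1/\epsilon)$, where $n=NB/(2\mu\lambda)$. Inequality (1) counts the gradients that weight decay has not yet erased, and it holds for every sequence of batches.

With random batches one can say more. ReLU activations are nonnegative, so unless they are sparse, they share a common direction. Sampling noise accumulates along that direction and raises the top singular value. Each individual gradient must then be small compared with the top singular value, and many gradients are needed to build each further large one.

**Contributions.** We turn this observation into bounds that involve no width, depth, Lipschitz constant or smoothness constant. The table gives the rank that suffices for a fixed relative spectral error, in root mean square. It assumes a long enough run, with random batches containing at most half of the data. The parameter $p\in(0,1]$ measures how well the gradients align with one direction. For a fully-connected layer with nonnegative inputs, it can be taken to be the average density of those inputs.

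| Setting | Rank |
|---|---|
| Any layer (Galanti et al.) | $O(n)=O(NB/(\mu\lambda))$ |
| Any layer with alignment $p$ (Thm. 3.3) | $O\big(\sqrt{NB/p}\,/(\mu\lambda)\big)$ |
| The same, with a fixed direction and a full-batch gradient $\Gamma$ times the weight decay term (Thm. 3.3) | $O\big(\sqrt{(1+\Gamma)n/p}\big)$ |
| Two-layer leaky ReLU of slope $\alpha$, fixed output weights, any data and loss (Cor. 3.6) | $O(\alpha^{-1/3}n^{2/3})$ |

The last row is a case of Thm. 3.5, which covers any aligned layer whose inputs and common direction move slowly. If the output weights are trained, and their norm is comparable to the Frobenius norm of the hidden layer, we obtain the order $n^{2/3}$ for the stable rank. Sec. 4 gives matching lower bounds for Thms. 3.3 and 3.5, for fully-connected layers with a fixed direction and fixed inputs.

Like the norm of $W_{t-k}$ in (1), the quantities $p$ and $\Gamma$ depend on the run. We do not claim that they are moderate for every ReLU network. Thm. 4.1 shows that neither can be removed.

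Three ingredients come from earlier work.

- The spike caused by the mean of an activation or of its derivative is known in gradients (Ba et al., 2022; Sonthalia et al., 2025) and in activation matrices (Davis & Drusvyatskiy, 2025).
- Lem. 3.2 is a finite-time inequality in the spirit of the fluctuation–dissipation relations of Yaida (2019), combined with the unrolling argument of Galanti et al.
- Lem. 3.4 is a constrained variant of the radial isotropic position of Barthe (1998) and Forster (2002), proved by the usual log-determinant method.

## 2. Problem Setup

We train a network $f$ on samples $(x_i,y_i)_{i=1}^m$ with a differentiable loss $\ell$. The objective is the average loss plus $\lambda$ times the squared Euclidean norm of the trainable parameters. We study one weight matrix $W$, and the other layers may be trained at the same time.

**Optimization.** The batches $S_s$ are independent, uniformly random subsets of $[m]$ of size $B\le m/2$. We write

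$$
\gamma=2\mu\lambda\in(0,\tfrac12],\qquad \rho=1-\gamma,\qquad n=NB/\gamma .
$$

Let $g_{s,i}$ be the gradient of the loss on sample $i$ with respect to $W$ at step $s$, and let $\bar g_s=\frac1m\sum_i g_{s,i}$. The update is

$$
W_{s+1}=\rho W_s-\frac{\mu}{B}\sum_{i\in S_s}g_{s,i}.
$$

We consider a window of $k\ge1$ steps, which may begin anywhere in training. We label its first state $0$ and condition on that state. The window has finitely many outcomes, so all iterates have finite moments.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The stable rank of $W$ is $\|W\|_F^2/\|W\|^2$. We put

$$
\operatorname{dist}_r(W)=\min_{\operatorname{rank}Z\le r}\|W-Z\|.
$$

This is the $(r+1)$-st singular value, so it is at most $\|W\|_*/(r+1)$. For a random scalar $X$, let $\operatorname{rms}X=(\mathbb EX^2)^{1/2}$. Define

$$
M=\max_{0\le s\le k}\operatorname{rms}\|W_s\|,\qquad \Delta=W_k-\rho^kW_0,
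$$

and assume $M>0$. The upper bounds remain valid if $M$ is replaced throughout by a larger number.

The *$\epsilon$-rank* is the least $r$ with $\operatorname{rms}\operatorname{dist}_r(W_k)\le\epsilon M$. It is a mean-square version of the number of singular values above $\epsilon\|W_k\|$.

We average over the window and the dataset by

$$
\operatorname{Av}X=\sum_{s=0}^{k-1}\pi_s\,\frac1m\sum_{i=1}^m\mathbb EX_{s,i},\qquad \pi_s=\gamma\rho^{k-1-s}.
$$

Note that $\sum_s\pi_s\le1$.

### 2.1. Architectures

We allow the networks of Galanti et al. These are directed acyclic graphs of convolutional, fully-connected, pooling and constant affine connections, with ReLU activations. Gradients are computed by backpropagation, with a fixed subgradient at each kink.

If $W$ acts on patches $h_1,\dots,h_N$, the chain rule gives

$$
g=\sum_{j=1}^N\delta_jh_j^\top, \tag{2}
$$

where $\delta_j$ is the derivative of the loss with respect to $Wh_j$. A fully-connected layer has $N=1$. Thms. 3.3 and 3.5 use no property of the architecture other than (2), so they also apply to other activations.

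### 2.2. Alignment and drift

**Axes.** A *left axis* is a sequence of unit vectors $v_0,\dots,v_k$ in the output space of $W$, where $v_s$ is determined by $S_0,\dots,S_{s-1}$. For a deterministic symmetric matrix $0\preceq Q\preceq I$, define

$$
p(Q)=\frac{\operatorname{Av}\|Qg_{s,i}^\top v_s\|^2}{\operatorname{Av}\|g_{s,i}Q\|_F^2},\qquad
\nu=\frac{\operatorname{Av}\big[\|W_{s+1}\|^2\sin\angle(v_s,v_{s+1})\big]}{M^2}.
$$

We call $p=p(I)$ the *alignment* and $\nu$ the *speed* of the axis. Both lie in $[0,1]$, and a constant axis has $\nu=0$. We set $p(Q)=1$ if its denominator vanishes, and we read a bound with $p(Q)=0$ as void. A *right axis* is defined in the same way after transposing $W$ and $g$.

**Dense activations.** Suppose the layer is fully-connected and its inputs $h\in\mathbb R^d$ are nonnegative, as they are after a ReLU. For the constant right axis $v=\mathbf 1/\sqrt d$,

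$$
\|gv\|^2=\frac{\|h\|_1^2}{d\|h\|_2^2}\,\|g\|_F^2 .
$$

The fraction is the *density* of $h$, the activity ratio of Treves & Rolls (1991). For a binary vector it is the proportion of active units. For a rectified standard Gaussian vector it tends to $1/\pi$ as $d\to\infty$. With this axis, $p$ is the average density of the inputs, weighted by squared gradient norms.

**The full-batch gradient.** Let

$$
\Gamma=\frac{(\operatorname{Av}\|\bar g_s\|^2)^{1/2}}{2\lambda M}.
$$

At a stationary point of the regularized risk, $\bar g=-2\lambda W$, which corresponds to $\Gamma\approx1$. This quantity involves only the mean gradient. Since $\mu\bar g_s$ is the conditional mean of $\rho W_s-W_{s+1}$, we always have

$$
\gamma\Gamma\le1+\rho=2-\gamma. \tag{3}
$$

**Feature drift.** Let $\Pi_i$ be the orthogonal projection onto the span of the patches of sample $i$ at time $0$. For a left axis, put

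$$
\eta^2=\frac{\operatorname{Av}\|(I-\Pi_i)g_{s,i}^\top v_s\|^2}{\operatorname{Av}\|g_{s,i}^\top v_s\|^2},
$$

with $\eta=0$ if the denominator vanishes. For $N=1$, this is a weighted mean of the squared sine of the angle through which the inputs have turned. By (2), $\eta=0$ for the first layer of any network.

## 3. Theoretical Results

We first show that the spectral norm of the weights controls the gradient noise along an axis. Alignment converts this into a nuclear-norm bound on $\Delta$, which gives the square-root law. The only obstacle is that the mean gradient may cancel the noise. We then show that, after a correction of rank $r$, fixed inputs can cancel noise only slowly. This gives the two-thirds law.

**Lemma 3.1.** *Let $u,\xi_1,\dots,\xi_m$ be fixed vectors, let $\bar\xi$ be the mean of the $\xi_i$, and let $S$ be a random batch. Then*

$$
\mathbb E\Big\|u-\frac1B\sum_{i\in S}\xi_i\Big\|^2\ge\|u\|^2-2\langle u,\bar\xi\rangle+\frac1{2B}\cdot\frac1m\sum_i\|\xi_i\|^2 .
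$$

*Proof.* The variance formula for sampling without replacement gives

$$
\mathbb E\Big\|\frac1B\sum_{i\in S}\xi_i\Big\|^2=\frac\theta m\sum_i\|\xi_i\|^2+(1-\theta)\|\bar\xi\|^2,\qquad \theta=\frac{m-B}{B(m-1)}. \tag{4}
$$

Since $B\le m/2$, we have $1/(2B)\le\theta\le1/B$. Expanding the square proves the claim. ∎

**Lemma 3.2.** *Fix a left axis and a deterministic symmetric matrix $0\preceq Q\preceq I$. Put*

$$
u_s=QW_s^\top v_s,\qquad \xi_{s,i}=\mu Qg_{s,i}^\top v_s,\qquad \zeta_Q^2=\operatorname{Av}\|\xi_{s,i}\|^2 .
$$

*Then*

$$
\zeta_Q^2\le2B\Big[(2\gamma+\nu)M^2+2\big|\operatorname{Av}\langle u_s,\xi_{s,i}\rangle\big|\Big], \tag{5}
$$

$$
\operatorname{rms}\|\Delta Q\|_*\le\frac{\zeta_Q}{\gamma}\sqrt{\frac N{p(Q)}}. \tag{6}
$$

*Proof.* Let $U_s=\mathbb E\|u_s\|^2$, so that $0\le U_s\le M^2$. The update gives

$$
QW_{s+1}^\top v_s=\rho u_s-\frac1B\sum_{i\in S_s}\xi_{s,i}.
$$

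The vectors $u_s$ and $\xi_{s,i}$ are determined before $S_s$ is drawn. Applying Lem. 3.1 conditionally and averaging, we get

$$
\frac{\zeta_Q^2}{2B}\le\sum_s\pi_s\Big(\mathbb E\|QW_{s+1}^\top v_s\|^2-\rho^2U_s\Big)+2\rho\operatorname{Av}\langle u_s,\xi_{s,i}\rangle .
$$

For unit vectors $v,v'$, the only possible nonzero eigenvalues of $vv^\top-v'v'^\top$ are $\pm\sin\angle(v,v')$. Pairing this matrix with $W_{s+1}Q^2W_{s+1}^\top\succeq0$ gives

$$
\|QW_{s+1}^\top v_s\|^2\le\|u_{s+1}\|^2+\|W_{s+1}\|^2\sin\angle(v_s,v_{s+1}).
$$

The last term averages to $\nu M^2$. Since $\pi_{s-1}=\rho\pi_s$, we also have

$$
\sum_{s=0}^{k-1}\pi_s(U_{s+1}-\rho^2U_s)=\gamma U_k+\gamma\rho\sum_{s=1}^{k-1}\pi_sU_s-\rho^2\pi_0U_0\le2\gamma M^2 .
$$

This proves (5).

For (6), unroll the update:

$$
\Delta Q=-\frac\mu\gamma\sum_s\pi_s\,\frac1B\sum_{i\in S_s}g_{s,i}Q .
$$

By (2), $g_{s,i}Q$ has rank at most $N$, so $\|g_{s,i}Q\|_*^2\le N\|g_{s,i}Q\|_F^2$. The triangle and Cauchy–Schwarz inequalities give

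$$
\mathbb E\|\Delta Q\|_*^2\le\frac{N\mu^2}{\gamma^2}\operatorname{Av}\|g_{s,i}Q\|_F^2=\frac{N\zeta_Q^2}{\gamma^2p(Q)}. \qquad∎
$$

**Theorem 3.3 (Square-root law).** *Consider any layer in the setting of Sec. 2, and any left or right axis with alignment $p>0$ and speed $\nu$. Let*

$$
K=2\sqrt{\frac np\Big(1+\Gamma+\frac\nu{2\gamma}\Big)} .
$$

*Then $\operatorname{rms}\|\Delta\|_*\le KM$, and for every integer $r\ge0$,*

$$
\operatorname{rms}\operatorname{dist}_r(W_k)\le\Big(\rho^k+\frac K{r+1}\Big)M .
$$

*For all values of $\Gamma$ and $\nu$,*

$$
K\le\frac{\sqrt{10NB/p}}{2\mu\lambda}.
$$

*In particular, if $\rho^k\le\epsilon/2$, the $\epsilon$-rank is at most $2K/\epsilon$.*

*Proof.* Lem. 3.2 uses only the update rule and the bound $\operatorname{rank}g_{s,i}\le N$. Both are preserved by transposition, so we may assume that the axis is a left axis.

Take $Q=I$. By Cauchy–Schwarz,

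$$
\big|\operatorname{Av}\langle u_s,\xi_{s,i}\rangle\big|=\mu\big|\operatorname{Av}\langle u_s,\bar g_s^\top v_s\rangle\big|\le\gamma\Gamma M^2 .
$$

From (5), (3) and $\nu\le1$, we obtain

$$
\zeta_I^2\le2B(2\gamma+2\gamma\Gamma+\nu)M^2\le10BM^2 . \tag{7}
$$

Substituting in (6) gives the nuclear-norm bound and the bound on $K$. Finally,

$$
\operatorname{dist}_r(W_k)\le\rho^k\|W_0\|+\frac{\|\Delta\|_*}{r+1}. \qquad∎
$$

For a fully-connected layer whose inputs have constant density, the factor $B$ in the earlier bound thus becomes $\sqrt B$. If $\Gamma=O(1)$ as well, the whole factor $B/(\mu\lambda)$ is replaced by its square root.

Our next goal is to improve the exponent of $\mu\lambda$ without any information on $\Gamma$. For this we need the inputs to be spread over many directions. The following lemma arranges that for arbitrary data, at a cost of $r$ in the rank.

**Lemma 3.4.** *Let $X_1,\dots,X_m\in\mathbb R^{d\times N}$, and let $r\ge1$ be an integer. There is a symmetric matrix $0\preceq Q\preceq I$ with $\operatorname{rank}(I-Q)\le r$ such that the orthogonal projections $P_i$ onto the column spaces of $QX_i$ satisfy*

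$$
\frac1m\sum_iP_i\preceq\frac Nr I .
$$

*Proof.* For $\tau>0$, minimize

$$
\Phi(A)=\frac1m\sum_i\log\det(\tau I+X_i^\top AX_i)-\frac Nr\log\det A
$$

over $0\prec A\preceq I$. The first term is at least $N\log\tau$. The second tends to $+\infty$ as the least eigenvalue of $A$ tends to zero. Hence a minimizer $A$ exists. Put $Q_\tau=A^{1/2}$ and

$$
R_\tau(Y)=Y(\tau I+Y^\top Y)^{-1}Y^\top,\qquad T=\frac1m\sum_iR_\tau(Q_\tau X_i).
$$

Then $T\succeq0$ and $\operatorname{tr}T\le N$.

For a unit vector $w$, the derivative of $t\mapsto\Phi(A+tQ_\tau ww^\top Q_\tau)$ at zero is $w^\top Tw-N/r$. Small negative $t$ is always feasible, so $T\preceq(N/r)I$.

If $w$ is an eigenvector of $A$ with eigenvalue less than one, small positive $t$ is feasible too, so $w^\top Tw=N/r$. Since $\operatorname{tr}T\le N$, there are at most $r$ such orthonormal eigenvectors. Therefore $\operatorname{rank}(I-Q_\tau)\le r$.

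Choose a sequence $\tau\to0$ along which $Q_\tau$ converges to some $Q$. The rank bound passes to the limit. For fixed $\tau'>0$ and $\tau\le\tau'$, we have $R_{\tau'}(Y)\preceq R_\tau(Y)$. Consequently,

$$
\frac1m\sum_iR_{\tau'}(QX_i)\preceq\frac NrI .
$$

As $\tau'\to0$, the matrix $R_{\tau'}(QX_i)$ converges to $P_i$. ∎

**Theorem 3.5 (Two-thirds law).** *Consider any layer in the setting of Sec. 2, any left axis and any integer $r\ge1$. Let $Q$ be given by Lem. 3.4 for the patches at time $0$, and suppose $p(Q)>0$. Put $\omega=\nu+7\sqrt B\,\eta$. Then*

$$
\operatorname{rms}\|\Delta Q\|_*\le\frac M{\sqrt{p(Q)}}\left(\frac{4n}{\sqrt r}+2\sqrt{n\Big(1+\frac\omega{2\gamma}\Big)}\right). \tag{8}
$$

*If $r\le n$ and $\omega\le NB/r$, then*

$$
\operatorname{rms}\operatorname{dist}_{2r}(W_k)\le\left(\rho^k+\frac{7n}{\sqrt{p(Q)}\;r^{3/2}}\right)M . \tag{9}
$$

*Proof.* In the notation of Lems. 3.2 and 3.4, write

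$$
\langle u_s,\xi_{s,i}\rangle=\langle P_iu_s,\xi_{s,i}\rangle+\langle u_s,(I-P_i)\xi_{s,i}\rangle .
$$

The vector $u_s$ does not depend on $i$, so Lem. 3.4 gives $\operatorname{Av}\|P_iu_s\|^2\le NM^2/r$. Also $(I-P_i)Q\Pi_i=0$, so

$$
\|(I-P_i)\xi_{s,i}\|\le\mu\|(I-\Pi_i)g_{s,i}^\top v_s\| .
$$

By Cauchy–Schwarz and (7),

$$
\big|\operatorname{Av}\langle u_s,\xi_{s,i}\rangle\big|\le M\sqrt{N/r}\;\zeta_Q+M\eta\,\zeta_I\le M\sqrt{N/r}\;\zeta_Q+\sqrt{10B}\,\eta M^2 .
$$

Since $2\sqrt{10}<7$, inequality (5) yields

$$
\zeta_Q^2\le4BM\sqrt{N/r}\;\zeta_Q+2B(2\gamma+\omega)M^2 .
$$

Solving this quadratic inequality gives

$$
\zeta_Q\le4BM\sqrt{N/r}+M\sqrt{2B(2\gamma+\omega)},
$$

and (8) follows from (6).

For (9), use the decomposition

$$
W_k=W_k(I-Q)+\rho^kW_0Q+\Delta Q . \tag{10}
$$

The first term has rank at most $r$, so $\operatorname{dist}_{2r}(W_k)\le\rho^kM+\|\Delta Q\|_*/r$. The hypotheses give $1+\omega/(2\gamma)\le3n/(2r)$. Since $4+\sqrt6<7$, the claim follows from (8). ∎

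For a fully-connected layer, $p(Q)$ is a weighted average of $\cos^2\angle(\delta,v_s)$. A lower bound on these squared cosines therefore applies to every $Q$. In two-layer networks, such a bound can be read off the architecture.

Let $f(x)=a^\top\sigma(Wx)$, where $\sigma$ is the ReLU or a leaky ReLU. Let $D=\operatorname{diag}\sigma'(Wx)$, so that $0\preceq D\preceq I$. Call the network *$\alpha$-active*, for $\alpha\in(0,1]$, if

$$
a^\top Da\ge\alpha\|a\|^2
$$

for every training input and every state reachable in the window. **A leaky ReLU network with slope $\alpha$ is always $\alpha$-active.** For ReLU, the condition says that the active units carry a share $\alpha$ of $\|a\|^2$.

**Corollary 3.6.** *Consider an $\alpha$-active two-layer network, trained as in Sec. 2 on any dataset with any differentiable loss.*

*(i) If $a\neq0$ is fixed, then for every integer $1\le r\le n$,*

$$
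\operatorname{rms}\operatorname{dist}_{2r}(W_k)\le\Big(\rho^k+\frac{7n}{\sqrt\alpha\,r^{3/2}}\Big)M .
$$

*(ii) Suppose that $a$ is trained as well. Put*

$$
M_8=\max_{s\le k}\big(\mathbb E\|W_s\|^8\big)^{1/8},\qquad A=\min_{s\le k}\big(\mathbb E\|a_s\|^{-8}\big)^{-1/8}.
$$

*If $k$ is large enough that $\rho^k\|W_0\|_*\le M_8$, then*

$$
\min\big\{\mathbb E\|W_k\|_F^2,\;A^2\big\}\le18\,(n/\alpha)^{2/3}M_8^2 .
$$

*Proof.* In (ii) we may assume that the left-hand side is positive, so $a_s$ never vanishes. In both parts take $v_s=a_s/\|a_s\|$. Here $N=1$, $\eta=0$ and $g=\ell'\,Da\,x^\top$. Since $D^2\preceq D$,

$$
\cos^2\angle(Da,a)=\frac{(a^\top Da)^2}{\|a\|^2\,a^\top D^2a}\ge\frac{a^\top Da}{\|a\|^2}\ge\alpha .
$$

Thus $p(Q)\ge\alpha$ for every $Q$. In (i) we have $\nu=0$, so (9) applies.

For (ii), use $M=M_8$ throughout. We first bound the speed of the axis. The update of $a$ and the activity condition give

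$$
\|a_{s+1}-\rho a_s\|\le\frac{\mu\|W_s\|}B\sum_{i\in S_s}|\ell_i'|\,\|x_i\|,
\qquad
\|g_{s,i}^\top v_s\|\ge\alpha\|a_s\|\,|\ell_i'|\,\|x_i\| .
$$

Therefore

$$
\sin\angle(a_s,a_{s+1})\le\frac{\|a_{s+1}-\rho a_s\|}{\rho\|a_s\|}
\le\frac{\|W_s\|}{\rho\alpha\|a_s\|^2}\cdot\frac1B\sum_{i\in S_s}\mu\|g_{s,i}^\top v_s\| .
$$

Let $\mathbb E_s$ denote expectation over $S_s$. By Jensen's inequality and Lem. 3.1 with $u=0$,

$$
\mathbb E_s\Big(\frac1B\sum_{i\in S_s}\mu\|g_{s,i}^\top v_s\|\Big)^2
\le\frac{\mu^2}m\sum_i\|g_{s,i}^\top v_s\|^2
\le2B\,\mathbb E_s\|W_{s+1}-\rho W_s\|^2 .
$$

Hölder's inequality with exponents $4,4,2$ now gives

$$
\mathbb E\sin^2\angle(a_s,a_{s+1})\le\frac{8BM^4}{\rho^2\alpha^2A^4}.
$$

By Cauchy–Schwarz and $\rho\ge1/2$, it follows that $\nu\le6\sqrt B\,M^2/(\alpha A^2)$.

Let $y=\min\{\mathbb E\|W_k\|_F^2,A^2\}/M^2$, so that $\nu\le6\sqrt B/(\alpha y)$. Take $r=\lceil n^{2/3}\rceil$. Using $\|W_k\|_F^2\le\|W_k\|\,\|W_k\|_*$, followed by (10) and (8), we obtain

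$$
\begin{aligned}
y\le\frac{\operatorname{rms}\|W_k\|_*}M
&\le r+1+\frac1{\sqrt\alpha}\Big(\frac{4n}{\sqrt r}+2\sqrt n+n\sqrt{2\nu/B}\Big)\\
&\le\frac{9n^{2/3}}{\sqrt\alpha}+\frac{4n}{\alpha\sqrt y}.
\end{aligned}
$$

One of the last two terms is at least $y/2$. Hence $y\le18n^{2/3}/\sqrt\alpha$ or $y\le4(n/\alpha)^{2/3}$. Both imply the claim. ∎

When $A^2$ is at least a constant multiple of $\mathbb E\|W_k\|_F^2$, part (ii) bounds the stable rank, in the moment form $\mathbb E\|W_k\|_F^2/M_8^2$, by $O((n/\alpha)^{2/3})$. This balance is natural, since homogeneity gives $\|a\|=\|W\|_F$ at stationary points of the regularized risk.

**Comparison of normalizations.** Galanti et al. (2025) derive their rank bound under the hypothesis $\|W_{t+1}\|/\|W_t\|\to1$. If this holds almost surely in the spectral norm, then our normalization by $M$ agrees with theirs in late windows of fixed length.

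To see this, fix $k$ and $\tau\in(0,1)$. Let $F_t$ be the event that $\|W_{t+s}\|/\|W_t\|\notin[1-\tau,1+\tau]$ for some $s\le k$. Only finitely many $F_t$ occur. By Lévy's conditional Borel–Cantelli lemma, applied to each residue class modulo $k$, their conditional probabilities given the history up to time $t$ are summable. Each of these probabilities is either zero or at least $\binom mB^{-k}$, so they are eventually zero. Thus, in every sufficiently late window, $M\le\frac{1+\tau}{1-\tau}\|W_k\|$ for every outcome.

**Very small tolerances.** Our bounds are polynomial in $1/\epsilon$, whereas (1) is logarithmic. The two can be combined. For $j<k$, the matrix $W_k-\rho^jW_{k-j}$ has rank at most $NBj$, so

$$
\operatorname{dist}_{r+NBj}(W_k)\le\rho^j\operatorname{dist}_r(W_{k-j}).
$$

The case $r=0$ is (1). For larger $r$, either theorem may be applied to the shorter window on the right-hand side.

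## 4. Lower Bounds

We test the sharpness of the theorems on two ReLU networks whose dynamics can be computed. Fix $B,\mu,\lambda$ with $\gamma\le1/2$, and an integer $r\ge1$. Throughout this section, $N=1$, $n=B/\gamma$ and $d=2r+2$. Note that $d\le4r$.

### 4.1. Setup

**Network A.** Fix $p_0\in(0,1/2]$ and $\Gamma_0\in[1,1/(2\gamma)]$. Put

$$
b^2=\frac{p_0}{1-p_0},\qquad \kappa=\gamma\Gamma_0,\qquad \tau=\frac1{\Gamma_0\sqrt d}.
$$

The input space has an orthonormal basis $e_0,\dots,e_d$. The dataset contains $2dB$ copies of $x_0=e_0$ and $B$ copies of each $x_{i,\pm}=be_0\pm e_i$, for $i\in[d]$. The only trainable matrix is $W\in\mathbb R^{d\times(d+1)}$, and $W_0=[\,0\mid I\,]$.

Let $\psi$ be a linear function plus a finite positive combination of shifted ReLUs, chosen so that $|\psi'(z)-z|\le\tau$ on $[-2d-1,2d+1]$ for every subgradient $\psi'$. With $z=Wx$, we arrange that the loss equals, up to an additive constant,

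$$
F_0(z)=\frac\kappa\mu\sum_j\psi(z_j)\ \text{ on }x_0,\qquad
F_{i,\pm}(z)=\mp\frac{2d\gamma}\mu z_i\ \text{ on }x_{i,\pm}.
$$

These losses can be realized by constant connections, because $z$ stays in a bounded set, as shown below.

- A large constant bias passes $z$ through a ReLU.
- A skip connection computes the indicator $\sigma(\pm\langle e_i,x\rangle)$ of $x_{i,\pm}$. One minus the sum of these is the indicator of $x_0$.
- If $|F|<R$ and $\iota\in\{0,1\}$, then $\sigma(F+R-2R(1-\iota))=\iota(F+R)$.

The output is the sum of these gated terms. We use the loss $\ell(f)=1+f$ for $f\ge0$ and $\ell(f)=\exp(f)$ for $f<0$.

**Network B.** This is a two-layer ReLU network of width $J=2^d$, with fixed output weights $a=\sqrt{2/J}\,\mathbf 1$. The dataset is $\{\pm e_1,\dots,\pm e_d\}$. The loss is the scaled square loss

$$
\ell(f)=\frac{\rho B}{2\mu}\,(f-1/\rho)^2 .
$$

Index the units by $\{\pm1\}^d$, and let $q_i\in\{\pm1\}^J$ list their $i$-th coordinates. The vectors $\mathbf 1,q_1,\dots,q_d$ are orthogonal. The $i$-th column of $W_0$ is $\sqrt{2/J}\,q_i$.

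### 4.2. Results

**Theorem 4.1.** *Suppose $32\,d(1+\log d)\le n$. For Network A with the constant right axis $e_0$, and for every $k$, we have $p\ge p_0$, $\Gamma\le2\Gamma_0$ and*

$$
\operatorname{rms}\operatorname{dist}_r(W_k)\ge\frac M{50}\min\Big\{1,\frac{\sqrt{n\Gamma_0/p_0}}r\Big\}.
$$

*Proof.* Every input has squared cosine at least $p_0$ with $e_0$, so $p\ge p_0$.

Let $\phi_0$ and $\phi_{i,\pm}$ be the frequencies of the inputs in a batch, and put $\chi_i=\phi_{i,+}-\phi_{i,-}$. The matrix keeps the form $W=[\,u\mid\operatorname{diag}w\,]$, with updates

$$
w_i\leftarrow\rho w_i+2d\gamma(\phi_{i,+}+\phi_{i,-}),\qquad
u\leftarrow\rho u-\kappa\phi_0\psi'(u)+2d\gamma b\,\chi .
$$

Since $0\le\rho-\kappa\phi_0\le\rho$, induction gives $0<w_i\le2d$ and $|u_i|\le2d+1$. This is the boundedness used in the construction.

*The diagonal part.* At every time $\mathbb Ew_i=1$. By (4) and the independence of the batches,

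$$
\operatorname{Var}w_i\le\frac{(2d\gamma)^2}{2dB(1-\rho^2)}\le\frac{2d}n=:\beta .
$$

Chebyshev's inequality gives $\mathbb P(w_i<1/2)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $d/2=r+1$ of the $w_i$ are at least $1/2$. Since $WW^\top\succeq(\operatorname{diag}w)^2$,

$$
\operatorname{rms}\operatorname{dist}_r(W_k)\ge\frac1{2\sqrt2}. \tag{11}
$$

At time $s$ we have $w_i=\rho^s+\beta\sum_{j<s}\rho^jC_j$, where the $C_j$ are independent hypergeometric counts. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Thm. 4). Hence $\mathbb E\exp(tC_j)\le\exp(2t\,\mathbb EC_j)$ for $t\in[0,1]$, and so $\mathbb E\exp(w_i/\beta)\le\exp(2/\beta)$.

Since $1/\beta\ge1+\log d$, for $y\ge1$ we get

$$
\mathbb P\big(\max_iw_i>2+y\big)\le d\exp(-y/\beta)\le\exp(-y).
$$

Integrating gives $\mathbb E\max_iw_i^2\le9+8\exp(-1)<12$.

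*The first column.* Let $\tilde u$ follow the recursion of $u$ with $\psi'$ replaced by the identity. Then $\|u-\tilde u\|\le\sqrt d\,\kappa\tau/\gamma=1$.

By sign symmetry, $\mathbb E[\chi\mid\phi_0]=0$. By (4), $\mathbb E\|\chi\|^2\le1/(2B)$. Moreover, $\mathbb E(\rho-\kappa\phi_0)^2\le\mathbb E(1-\kappa\phi_0)=1-\kappa/2$. Therefore, at every time,

$$
\mathbb E\|\tilde u\|^2\le\frac2\kappa\cdot\frac{(2d\gamma b)^2}{2B}\le\frac{8p_0d^2}{n\Gamma_0}.
$$

Combining the two parts gives

$$
1\le M\le5+12r\sqrt{p_0/(n\Gamma_0)} .
$$

Together with (11), this proves the lower bound.

Finally, $\mu\bar g=[\,\tfrac\kappa2\psi'(u)\mid-\gamma I\,]$. Its root-mean-square norm is at most $\frac\kappa2(M+1)+\gamma\le(\kappa+\gamma)M$. Hence $\Gamma\le\Gamma_0+1\le2\Gamma_0$. ∎

Thus Thm. 3.3 has the right joint dependence on $n$, $p$, $\Gamma$ and $r$, for ranks up to order $n/\log n$. The choice $\Gamma_0=1/(2\gamma)$ matches the bound of order $\sqrt{B/p}/(\mu\lambda)$. For $p_0=1/2$, the isometry $e_0\mapsto\mathbf 1/\sqrt J$, $e_i\mapsto q_i/\sqrt J$ makes all inputs nonnegative with density at least $1/2$, so the example also covers dense activations.

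**Theorem 4.2.** *Suppose $B\le d\le n/16$. Network B is $\frac12$-active, and the following hold for every $k$.*

*(i) With random batches,*

$$
\operatorname{rms}\operatorname{dist}_r(W_k)\ge\frac M{100}\min\Big\{1,\frac n{r^{3/2}}\Big\}.
$$

*(ii) With probability at least $1/2$, every matrix $Z$ of rank at most $d/4$ satisfies $\|W_k-Z\|_F\ge\|W_k\|_F/8$.*

*(iii) If $B$ is even, there is a deterministic cyclic order of batches for which all $d$ singular values of $W_k$ are at least $\frac78\|W_k\|$.*

*Proof.* We claim that the $i$-th column of $W$ always has the form

$$
\frac{(c_i^+-c_i^-)\mathbf 1+(c_i^++c_i^-)q_i}{\sqrt{2J}},\qquad 0<c_i^\pm\le1 .
$$

This holds initially with $c_i^\pm=1$. In such a state, exactly half of the units are active on each input, and $f(\pm e_i)=c_i^\pm$. If $\pm e_i$ is absent from the batch, $c_i^\pm$ is multiplied by $\rho$. If it is present, the new value is $\rho c_i^\pm-\rho(c_i^\pm-1/\rho)=1$. This proves the claim.

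It follows that $c_i^\pm=\rho^T$, where $T$ is the time since the last reset or since time $0$. By orthogonality,

$$
W^\top W=\operatorname{diag}\Big(\frac{(c_i^++c_i^-)^2}2\Big)+zz^\top,\qquad z_i=\frac{c_i^+-c_i^-}{\sqrt2}. \tag{12}
$$

With random batches, $\mathbb P(T\ge j)\le(1-B/(2d))^j$. Thus $\mathbb ET\le2d/B$ and $\mathbb ET^2\le8d^2/B^2$. Since $1-\rho^T\le\gamma T$,

$$
\mathbb E(1-c_i^\pm)\le\frac{2d}n\le\frac18,\qquad \mathbb E(1-c_i^\pm)^2\le\frac{8d^2}{n^2}.
$$

The second inequality gives $\mathbb Ez_i^2\le8d^2/n^2$, so (12) yields $M^2\le2+8d^3/n^2$.

The first inequality gives $\mathbb P(c_i^+<1/2)\le1/4$. With probability at least $1/2$, at least $d/2$ indices therefore have $c_i^+\ge1/2$. On that event, (12) shows that at least $d/2=r+1$ singular values are at least $1/(2\sqrt2)$.

Hence $\operatorname{rms}\operatorname{dist}_r(W_k)\ge1/4$, while $M\le25\max\{1,r^{3/2}/n\}$. This proves (i).

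On the same event, $\|W_k-Z\|_F^2\ge d/32$, whereas $\|W_k\|_F^2\le2d$. This proves (ii).

For (iii), cycle through the pairs $\{e_i,-e_i\}$, placing $B/2$ pairs in each batch. Then $z=0$ and $T\le2d/B$. The singular values are $\sqrt2\,c_i^+$, and $7/8\le c_i^+\le1$. ∎

Part (i) matches Cor. 3.6(i), so the exponent $2/3$ cannot be lowered. Its range of validity includes ranks of order $n^{2/3}$ whenever $n$ is large and $B\le\gamma^{-2}$.

Taking $d$ close to $n/16$ in parts (ii) and (iii) explains two features of our theorems. Rank of order $n$ is necessary if the error is measured in the Frobenius norm, and also if the batches may be ordered arbitrarily. An argument that, like the proof of (1), covers every norm or every order of batches cannot give the improvement.

## 5. Conclusions

Weight decay limits the number of gradients that a layer remembers. When those gradients share a direction, random sampling also limits the size of each one relative to the top singular value. In the spectral norm, the two effects together give a square-root dependence on the batch size. They also give the orders $n^{1/2}$ and $n^{2/3}$ under the conditions of Thms. 3.3 and 3.5.

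The results are theoretical, and we have not measured $p$, $\Gamma$, $\nu$ or $\eta$ in practical training runs. It remains open to bound these quantities in advance for the hidden layers of a deep ReLU network started from a random initialization. Our lower bounds use fixed upper layers, so it is also open whether $2/3$ is the optimal exponent in Cor. 3.6(ii).
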